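# Lenient Rewards Change the Pretraining Scaling Law of the RL Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

In the solvable training pipeline of Patel, Lee, Confavreux and Saxe, a perceptron is finetuned by reinforcement learning (RL) on principal components estimated from $\alpha D$ Gaussian samples in dimension $D$. When only flawless episodes are rewarded, its error was observed to fall at the Bayes rate $\alpha^{-1/2}$. We ask how much pretraining is needed when the reward forgives $m$ mistakes in an episode of length $T$. We study the original baseline-free update with signal fraction at most one half, taking $D\to\infty$ and then $\alpha\to\infty$. We prove that RL ascends a potential which combines accuracy with confidence. With unconstrained weights, fixed $T$ and $m$, and a start no worse than chance, the limiting error has order $\alpha^{-1/\max(2,m+1)}$, with an explicit constant. For $m\ge2$ and a random start, no bounded learning-rate schedule or stopping time within $O(D)$ episodes improves this exponent, and we find the best constant they can reach. When a fixed fraction $\delta<1/2$ of mistakes is forgiven in long episodes, the limiting success probability falls from one to zero as $\sqrt T/\alpha$ grows, following an explicit crossover law. This happens even from the Bayes-optimal student. Subtracting the mean reward restores the Bayes error in the mean dynamics.

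## 1 Introduction

Designers of a training pipeline choose both how much to pretrain and how strict a verifier to use. Strict verifiers give rare rewards, so it is tempting to accept episodes that are mostly right. One might expect this choice to affect the speed of learning and perhaps a constant in the final error, while the return on pretraining data is set by the representation alone.

The model of Patel et al. [1] lets us test that expectation. They derive an $\alpha^{-1/2}$ law for the Bayes error of the pretrained features and observe the same exponent for RL with the all-correct reward. Separately, they analyse rewards that forgive mistakes. For pretrained features they obtain a stationarity equation, but leave open whether its solution is unique or globally attracting, and they do not determine how its error depends on $\alpha$.

We ask whether the pretraining exponent survives a lenient reward. It does not. Finite pretraining leaves the feature covariance anisotropic at order $1/\alpha$, and every rewarded episode pushes the student toward the directions of larger variance. A lenient reward rarely notices a single mistake, so it barely resists this push.

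**Contributions.** For the baseline-free update, and under the assumptions of Section 3, we prove the following.

- The mean update is a rescaled gradient of an explicit potential. In finite dimension, the unconstrained stochastic algorithm approaches its critical points almost surely (Theorem 1).
- For fixed $T$ and $m$, the unconstrained rule attains the Bayes error asymptotically when $m=0$, and loses a constant factor when $m=1$. For $m\ge2$ its exponent is $1/(m+1)$ (Theorem 2).
- For $m\ge2$, a random start and $O(D)$ episodes, the best bounded schedule and stopping time gain only an explicit constant factor (Theorem 3).
- With a fixed pass mark above one half and long episodes, unconstrained RL retains its success probability when $\alpha\gg\sqrt T$ and loses all of it when $\alpha\ll\sqrt T$. We determine the crossover, and give a finite-time bound for normalized weights (Theorem 4).

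## 2 Related Work

**Solvable models of RL.** The RL perceptron was introduced in [2], where reward stringency trades speed against accuracy on isotropic inputs. For such inputs, [1] derives a small-learning-rate error floor with exponent $1/(m+2)$, which disappears with the learning rate. The floor studied here persists at vanishing learning rate. We take the mean update and stationarity equation from [1], which also notes that the update favours high-variance directions. We do not use its approximate closure. Schmid and Murray [3] study how anisotropic noise affects learning speed in a different RL perceptron.

**Unsupervised bias.** Frémaux, Sprekeler and Gerstner [4] showed that reward-modulated Hebbian rules contain an unsupervised term, which a reward baseline removes. Here that term plays the role of Oja's rule [5]. Closest in spirit, Biehl, Kühn and Stamatescu [6] found that a blind Hebbian term prevents perfect generalization from episodic feedback on clustered data unless its weight is annealed. The mechanism and the remedy are therefore known. Our contribution is the potential and the quantitative laws linking this bias to pretraining data, leniency and episode length.

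**Collapse under RL.** He et al. [7] prove that sampling can permanently lose prompts that the mean iteration solves. Kumar et al. [8] describe collapse under discontinuous rewards. The collapse in Theorem 4 is caused by the mean update acting on imperfect features.

## 3 Setup

### Pretraining

Inputs are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=M_s+\Delta M_n$. Here $M_s$ projects onto a signal subspace of dimension $\rho D$, $M_n=I-M_s$, $0<\Delta<1$ and $0<\rho\le1/2$. The columns of $U$ are the top $\rho D$ orthonormal eigenvectors of the sample covariance of $N=\alpha D$ inputs. The student sees $\tilde x=U^\top x$. The teacher $w^*$ is a unit vector in the signal subspace, independent of the pretraining data.

Put $C=U^\top\Sigma U$ and $g=U^\top w^*$. A unit student $v$ has confidence $\sigma$, correlation $c$ and error $e$ given by
$$\sigma=\sqrt{v^\top Cv},\qquad c=\frac{g\cdot v}{\sigma},\qquad e=\frac1\pi\arccos c .$$
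The Bayes error is $e_B=\pi^{-1}\arccos\sqrt\chi$, where $\chi=g^\top C^{-1}g$.

### Finetuning

An episode consists of $T$ fresh independent inputs. The decision $y_t=\operatorname{sgn}(v\cdot\tilde x_t)$ is correct if it equals $y_t^*=\operatorname{sgn}(w^*\cdot x_t)$. The reward $R$ is one if at most $m$ decisions are wrong, and zero otherwise, where $0\le m<T$. In the notation of [1], $m=T-n$. With $\zeta=\frac RT\sum_ty_t\tilde x_t$, the two rules of [1] read
$$\text{unconstrained: }\ u_{\mu+1}=u_\mu+\zeta_\mu,\ \ v_\mu=\frac{u_\mu}{|u_\mu|};\qquad\quad \text{spherical: }\ v_{\mu+1}=\frac{v_\mu+\gamma_\mu\zeta_\mu/D}{|v_\mu+\gamma_\mu\zeta_\mu/D|}.$$
In the first rule $u=\sqrt D\,U^\top w/\eta$, so the constant learning rate $\eta$ is absorbed into $u_0$.

A start is *admissible* if it is independent of the RL episodes, $|u_0|/D$ is bounded below, and its error is at most $1/2+o_{\mathbb P}(1)$ as $D\to\infty$. This includes random weights of order one, and any warm start of that size which beats chance.

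**Limits.** We let $D\to\infty$ first and then $\alpha\to\infty$. Thus $A\to A_0$ means that $\lim_\alpha\limsup_D\mathbb P(|A-A_0|>\beta)=0$ for every $\beta>0$. The symbols $\sim$ and $o(1)$ refer to this limit. "With high probability" means with probability tending to one as $D\to\infty$, at each sufficiently large fixed $\alpha$.

## 4 Learning Dynamics of RL

For a student with error $e$, define
$$h=\mathbb P\{\mathrm{Bin}(T-1,e)=m\},\qquad H=h+2\,\mathbb P\{\mathrm{Bin}(T-1,e)<m\},\qquad k=h/H.$$
The success probability is $B=\mathbb P\{\mathrm{Bin}(T,e)\le m\}$. Given one input, the episode is rewarded with probability $(H+hyy^*)/2$. Gaussian averaging then gives the mean update of [1]:
$$F(v):=\mathbb E\zeta=\frac1{\sqrt{2\pi}}\Big(H\frac{Cv}{\sigma}+hg\Big).\tag{1}$$
The ratio $k$ measures how strongly the teacher competes with the student's reinforcement of its own decisions. Write $\Pi_v=I-vv^\top$.

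**Theorem 1.** *Fix $D$ and any realization of the features with $0<\chi<1$. Let*
$$\Psi(v)=\log\sigma(v)+\int_0^{c(v)}\frac{k_t}{1+tk_t}\,dt,\qquad k_t=k(\pi^{-1}\arccos t).$$

1. *On the unit sphere, $\Pi_vF=(2\pi)^{-1/2}\sigma(H+hc)\nabla\Psi$, and the prefactor is positive.*
2. *Under the unconstrained rule from any $u_0\ne0$, almost surely every limit point of $v_\mu$ is a critical point of $\Psi$. That is, for some real $\Lambda$,*
$$(\Lambda-C)v=\sigma k(e)\,g.\tag{2}$$
3. *At most one solution of (2) has $\Lambda>\lambda_{\max}(C)$.*

The first term of $\Psi$ pays for confidence whether or not the student is right. The second pays for accuracy, with a weight of order $e^m$ at small error. All proofs are in the appendices.

## 5 Results

**Forgiving two mistakes changes the exponent.** The Bayes error satisfies $e_B\sim\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}\alpha^{-1/2}$ [1]. For $m\ge2$ define
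$$\bar e_m=\left[\frac{2\Delta\sqrt{\rho(1-\rho)}}{\pi(1-\Delta)\binom{T-1}{m}}\cdot\frac1\alpha\right]^{1/(m+1)}.$$

**Theorem 2.** *Fix $T$ and $m$, and run the unconstrained rule from an admissible start. With high probability $v_\mu$ converges as $\mu\to\infty$, to a limit that depends on neither the start nor the learning rate. Its error satisfies*
$$e_\infty\sim\begin{cases}e_B,&m=0,\\[4pt] e_B\left[\dfrac12+\dfrac12\sqrt{1+\dfrac{16\pi^2(1-\Delta)^2\rho}{(T-1)^2\Delta^2(1-\rho)}}\right]^{1/2},&m=1,\\[10pt] \bar e_m,&m\ge2.\end{cases}$$

The exponent comes from a balance of two forces. The anisotropy exerts a force of order $1/\alpha$. The reward restores with a force of order $k(e)\,e\asymp e^{m+1}$.

At the values $T=6$, $\Delta=0.1$, $\rho=0.2$ used in [1], the laws for $m=0,1,2,3$ are approximately
$$0.032\,\alpha^{-1/2},\qquad0.079\,\alpha^{-1/2},\qquad0.14\,\alpha^{-1/3},\qquad0.23\,\alpha^{-1/4}.$$
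For $m\ge2$, prolonged RL therefore degrades a Bayes-optimal warm start by a factor that grows with pretraining. This is consistent with the warm-start benefit reported in [1], which was obtained under an adaptive learning rate.

**No schedule restores the exponent from a random start.** One could hope to stop before the bias accumulates, or to use learning noise to keep the reward informative. Such strategies gain only a constant factor. Define
$$\theta_m^{-(m+1)}=\max_{0\le x\le1}\ (m+1)\int_0^x(1-x^2+z^2)^{m/2}\,dz.\tag{3}$$
For $m\ge2$ the maximand equals one at $x=1$ and has negative derivative there. Hence $\theta_m<1$ and the maximum is interior. For example, $\theta_2=2^{-1/6}$.

**Theorem 3.** *Fix $T$, $m\ge2$ and $\beta\in(0,1)$. Run the spherical rule from an independent, uniformly random $v_0$. For every sufficiently large $\alpha$, the following hold with probability tending to one as $D\to\infty$.*

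1. *Let $\bar\gamma,\bar\xi$ be finite and independent of $D$. For any rule choosing $\gamma_\mu\in[0,\bar\gamma]$ from the past episodes, the features and the teacher,*
$$\min_{\mu\le\bar\xi D}e(v_\mu)\ge(1-\beta)\,\theta_m\bar e_m .$$
2. *For the constant rate $\gamma=\alpha^{-2}$ and a suitable $\bar\xi$ independent of $D$, this minimum is at most $(1+\beta)\theta_m\bar e_m$.*

The lower bound covers the locally optimal schedule of [1], in the same high-dimensional limit as that paper.

**Long episodes destroy the reward unless $\alpha\gtrsim\sqrt T$.** Now forgive a fixed fraction of mistakes. The Bayes student passes almost every long episode, so one might expect RL to leave it alone. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and let $m=\lfloor\delta T\rfloor$.*

1. *Let $T=T(\alpha)\to\infty$ with $\sqrt T/\alpha\to\omega\in[0,\infty]$. Run the unconstrained rule from an admissible start. Both $\liminf_\mu B(e(v_\mu))$ and $\limsup_\mu B(e(v_\mu))$ tend to $1$ if $\omega=0$, and to $0$ if $\omega=\infty$. Otherwise both tend to $\bar\Phi(x)$, where $x$ is the unique solution of*
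$$\frac{\varphi(x)}{\bar\Phi(x)}=\frac{2\omega\Delta\sqrt{\delta(1-\delta)}}{1-\Delta}\,\cos(\pi\delta)\left(\frac{\sqrt{\rho(1-\rho)}}{\sin\pi\delta}-\rho\right).\tag{4}$$
2. *There is a constant $K=K(\rho,\Delta,\delta)$ such that, with high probability over pretraining, the following holds. For every $T$, every constant rate $\gamma>0$, every start and every $M\ge1$, the spherical rule satisfies*
$$\frac1M\sum_{\mu<M}\mathbb E\,B(e(v_\mu))\le K\alpha\left(\frac1{\sqrt T}+\frac D{\gamma M}+\frac\gamma T+\frac\gamma D\right).$$

The proof shows that for $\omega>0$ the error tends to $\delta$, so the student gives up its whole allowance of mistakes in exchange for confidence. Part 2 shows that collapse needs neither infinite training nor a small learning rate. If $\gamma\le1$ and $D\ge T$, the average reward over $D\sqrt T/\gamma$ episodes is $O(\alpha/\sqrt T)$.

**A baseline removes the dependence on leniency.** The remedy of [4] has a precise effect in this model.

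**Proposition 5.** *Replace $R$ by $R-B(e)$. The mean update becomes*
$$F^{\rm c}(v)=\frac h{\sqrt{2\pi}}\Big(g-(1-2e)\frac{Cv}\sigma\Big),$$
*so the trajectories of $\dot v=\Pi_vF^{\rm c}$ depend on $T$ and $m$ only through their speed. With high probability, every trajectory starting at error at most $1/2$ eventually satisfies $e=e_B(1+O(1/\alpha))$.*

Subtracting the average reward of $G\ge2$ independent episodes gives the same mean update, multiplied by $1-1/G$.

## 6 Discussion

In this model the pretraining exponent depends on the verifier as well as on the representation. Halving the limiting error takes four times as much pretraining data under a strict reward, and $2^{m+1}$ times as much when $m\ge2$ mistakes are forgiven. Under a pass mark, the data needed just to retain the reward grows as the square root of the episode length. Both effects come from an anisotropy that vanishes with perfect pretraining, so neither can be seen with isotropic features.

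**Limitations.** The RL perceptron is a Hebbian surrogate for policy gradient, and we make no claim about unbiased policy gradients or language models. The features are frozen and Gaussian, and $\rho\le1/2$. Theorems 2 and 4(1) take training time to infinity before $D$, and that convergence can be very slow. Theorem 3 concerns the iterates themselves and does not cover averages of iterates. Proposition 5 concerns only the mean flow. We report no simulations.

## Appendix A: Features and Rewards

Constants $K$, and those implicit in $O(\cdot)$, may depend on $\rho$ and $\Delta$. They may also depend on $(T,m)$ in Theorems 2 and 3, and on $\delta$ in Theorem 4. Estimates on the features hold with high probability, uniformly in the student. Deterministic arguments that use subsequences are made along realizations for which the error terms of Lemma 6 tend to zero.

### A.1 The spectrum seen by the teacher

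Put
$$\varepsilon=\frac{\Delta}{(1-\Delta)\alpha},\qquad X=\frac{I-C}{\varepsilon}\succeq0,\qquad\hat g=\frac g{|g|}.$$
We use two published facts.

- If $\Gamma$ is a $(1-\rho)D\times\rho D$ standard Gaussian matrix, the spectral distribution of $\Gamma^\top\Gamma/D$ converges to the law $\nu$ with density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\rho x)$, where $x_\pm=(\sqrt{1-\rho}\pm\sqrt\rho)^2$ [9]. This law has mean $1-\rho$, variance $\rho(1-\rho)$ and no atoms. Its transform $G(z)=\int(x-z)^{-1}d\nu(x)$ satisfies
$$z=-\frac1G+\frac{1-\rho}{1+\rho G}.\tag{5}$$
- The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [10].

**Lemma 6.** *The spectrum of $X$ lies in $[x_--o(1),x_++o(1)]$, and $\hat g^\top f(X)\hat g\to\int f\,d\nu$ for every continuous $f$. Moreover $|g|=1-O(\varepsilon)$ and $1-\chi\sim\Delta(1-\rho)\varepsilon/(1-\Delta)$.*

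*Proof.* Write the sample covariance as $\Sigma+E$. By [10], $\|E\|=O(\alpha^{-1/2})$. As in [1], expanding the spectral projector $P=UU^\top$ across the gap $1-\Delta$ gives $(I-P)M_s=-M_nEM_s/(1-\Delta)+O(\alpha^{-1})$ in operator norm.

In signal and noise coordinates, $M_nEM_s=\sqrt\Delta\,Z_n^\top Z_s/N$ for independent standard Gaussian matrices $Z_s,Z_n$. Conditioning on $Z_s$ shows that $Z_n^\top Z_s=\Gamma(Z_s^\top Z_s)^{1/2}$ with $\Gamma$ as above. Also $Z_s^\top Z_s/N=I+O(\alpha^{-1/2})$. Hence the operator $Y=M_s(I-P)M_s$ on the signal subspace satisfies
$$\tilde X:=(1-\Delta)Y/\varepsilon=\Gamma^\top\Gamma/D+O(\alpha^{-1/2}).$$

Let $A$ be the square matrix representing $M_sU$ in signal coordinates. Then $AA^\top=I-Y$, $g=A^\top w^*$ and $X=(1-\Delta)(I-A^\top A)/\varepsilon$. So $X$ and $\tilde X$ have the same spectrum, and
$$g^\top f(X)g=w^{*\top}(I-Y)f(\tilde X)w^*.$$
The matrix $\Gamma^\top\Gamma$ is rotation invariant, so quadratic forms of its polynomials in $w^*$ concentrate around normalized traces. Polynomial approximation and the two quoted facts give the first two claims. The others follow from $|g|^2=1-w^{*\top}Yw^*$ and $1-\chi=\Delta\,w^{*\top}Y(I-(1-\Delta)Y)^{-1}w^*$. ∎

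Let $\bar\lambda=\hat g^\top C\hat g$, and write $(C-\bar\lambda)\hat g=s\hat d$ with $s\ge0$ and $\hat d\perp\hat g$ a unit vector. Lemma 6 gives
$$s\sim\varepsilon\sqrt{\rho(1-\rho)},\qquad\|C-\bar\lambda\|=O(\varepsilon),\qquad\sigma=1+O(\varepsilon),\qquad e_B^2\asymp\varepsilon.$$
For a unit student put $a=\hat g\cdot v=\cos\vartheta$ and $b=\hat d\cdot v$. Then $\cos\pi e=a+O(\varepsilon)$.

**Lemma 7.** *(i) If $\vartheta<\pi/2$, then*
$$\tan^2\pi e=\tan^2\pi e_B+(1+O(\varepsilon))\tan^2\vartheta+O(\varepsilon\tan\vartheta+\varepsilon^2).\tag{6}$$
*(ii) For each $a_0>0$ there is $c_0>0$ such that, with high probability, $|(X-z)v|\ge c_0$ for all real $z$ and all unit $v$ with $a\ge a_0$.*

*Proof.* (i) Write $v\propto\hat g+v'$ with $v'\perp\hat g$ and $|v'|=\tan\vartheta$. Then
$$c^{-2}=\frac{\bar\lambda+2s\,\hat d\cdot v'+v'^\top Cv'}{|g|^2}.$$
The minimum over $v'$ is $\chi^{-1}=\bar\lambda/|g|^2+O(\varepsilon^2)$. Subtracting gives (6).

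(ii) Let $\mathcal I=[z-t,z+t]$. Splitting $\hat g\cdot v$ over $\mathcal I$ and its complement gives $a_0\le|1_{\mathcal I}(X)\hat g|+|(X-z)v|/t$. Since $\nu$ has no atoms, a small fixed $t$ makes the first term at most $a_0/2$, uniformly in $z$. ∎

### A.2 Binomial estimates

We always have $H\ge B$. The ratio $k$ is nondecreasing in $e$, because
$$\frac1k=1+2\sum_{j<m}\frac{\binom{T-1}{j}}{\binom{T-1}{m}}\Big(\frac{1-e}{e}\Big)^{m-j}.$$
For fixed $T$ and $m$, we have $k(e)/e^m\to\kappa$ as $e\to0$. Here $\kappa=1$ if $m=0$, and $\kappa=\frac12\binom{T-1}m$ otherwise.

For $m=\lfloor\delta T\rfloor$ and $T\to\infty$, we use four facts.

- **(B1)** For fixed $e>\delta$, $k(e)$ is bounded below and $B(e)$ is exponentially small in $T$.
- **(B2)** For fixed $e<\delta$, $k(e)$ is exponentially small in $T$.
- **(B3)** At $e=\delta+x\sqrt{\delta(1-\delta)/T}$, we have $B\to\bar\Phi(x)$ and $\sqrt T\,k\to\varphi(x)/\big(2\bar\Phi(x)\sqrt{\delta(1-\delta)}\big)$.
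- **(B4)** $\sup_eh\le K/\sqrt T$.

The lower bound in (B1) holds because the terms of the sum above decay geometrically from $j=m$, with ratio at most $\delta(1-e)/((1-\delta)e)<1$. The other statements follow from Hoeffding's inequality, the local and integral de Moivre–Laplace theorems, and Stirling's formula.

Finally, for any unit vector $f$, we have $|f\cdot\zeta|\le T^{-1}\sum_t|f\cdot\tilde x_t|$, which has Gaussian tails uniformly in $D$. Dropping the factor $R$ and expanding the square gives
$$\mathbb E|\zeta|^2\le D/T+1.\tag{7}$$

## Appendix B: Fixed Points of the Dynamics

### B.1 Proof of Theorem 1

*Part 1.* We have $Cv/\sigma=\nabla\sigma$ and $g=\nabla(c\sigma)$. Hence
$$\sqrt{2\pi}\,F=(H+hc)\nabla\sigma+h\sigma\nabla c=\sigma(H+hc)\Big(\nabla\log\sigma+\frac k{1+kc}\nabla c\Big).$$
Since $|c|\le\sqrt\chi<1$ and $H\ge h>0$, the potential is smooth and the prefactor is bounded below on the sphere.

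*Part 2.* The radial drift $v\cdot F$ equals that prefactor, and $|u_{\mu+1}|\ge|u_\mu|+v_\mu\cdot\zeta_\mu$. The martingale law of large numbers therefore gives $|u_\mu|\asymp\mu$ almost surely.

Extend a smooth function $f$ on the sphere homogeneously with degree zero. Then
$$f(u+\zeta)=f(u)+\frac{\nabla f(v)\cdot\zeta}{|u|}+O\Big(\frac{|\zeta|^2}{|u|^2}\Big).$$
As $\sum|u_\mu|^{-2}<\infty$, the martingale part and the remainders have convergent sums. Thus
$$f(v_\mu)-\sum_{j<\mu}\frac{\nabla f(v_j)\cdot F(v_j)}{|u_j|}$$
converges almost surely.

Taking $f=\Psi$, which is bounded, gives $\sum|\nabla\Psi(v_\mu)|^2/\mu<\infty$. Next take $f=|\nabla\Psi|^2$. By Part 1, $|\nabla f\cdot F|=O(|\nabla\Psi|^2)$, so its drift is absolutely summable and $f(v_\mu)$ converges. The limit must be zero. Finally, $\Pi_vF=0$ is equation (2).

*Part 3.* For $\Lambda>\lambda_{\max}(C)$ put $n_j=g^\top(\Lambda-C)^{-j}g$ and
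$$L=g^\top C(\Lambda-C)^{-2}g=\Lambda n_2-n_1.$$
A solution has $v\propto(\Lambda-C)^{-1}g$, $c=n_1/\sqrt L$ and $k(e)^2L=1$. By Cauchy–Schwarz,
$$\frac{d\log c}{d\Lambda}=\frac{\Lambda(n_1n_3-n_2^2)}{n_1L}\ge0.$$
So $k(e)$ is nonincreasing in $\Lambda$, while $L$ is strictly decreasing. The equation $k^2L=1$ has at most one root. ∎

### B.2 Excluding reversed students

**Lemma 8.** *In Theorems 2 and 4(1), with high probability $a(v_\mu)\ge-1/2$ for all $\mu$.*

*Proof.* Let $e_0=1/4$ in Theorem 2, and $e_0=(\delta+1/2)/2$ in Theorem 4. Choose $k_0\in(0,1]$, independent of $\alpha$, with $k\ge k_0$ for $e\ge e_0$. By (1),
$$\sqrt{2\pi}\,\hat g\cdot F=H\,(a+k+O(\varepsilon)).$$
On the set $\{a\ge-k_0/2\}$ the bracket is bounded below, as one sees by treating $e<e_0$ and $e\ge e_0$ separately. On this set we also have $H\ge B(3/4)>0$ and $H+hc\ge H/3$. So $\hat g\cdot F$ and $v\cdot F$ are bounded below independently of $D$.

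By the Gaussian tails, there is $t>0$ independent of $D$ such that $\mathbb E\exp(-t\,\hat g\cdot\zeta)\le1$ and $\mathbb E\exp(-t\,v\cdot\zeta)\le1$ on this set. Therefore $\exp(-t\,\hat g\cdot u_\mu)$ and $\exp(-t|u_\mu|)$ are supermartingales until $u_\mu$ leaves the region
$$\{\,|u|\ge|u_0|/2,\ \ \hat g\cdot u\ge-k_0|u_0|/4\,\},$$
inside which $a\ge-k_0/2$. By the maximal inequality, the probability of ever leaving is at most
$$\exp(-t|u_0|/2)+\exp\big(-t(k_0/4-o_{\mathbb P}(1))|u_0|\big).$$
This tends to zero for an admissible start. ∎

It thus suffices to study solutions of (2) with $a\ge-1/2$. Applying $\Pi_v$ to (2) gives
$$\sigma|g|\,k(e)\sin\vartheta=|\Pi_v(C-\bar\lambda)v|=O(\varepsilon).\tag{8}$$

### B.3 Proof of Theorem 2

If $\vartheta$ stayed away from zero, both $k(e)$ and $\sin\vartheta$ would be bounded below, contradicting (8). So $\vartheta\to0$. Now $(C-\bar\lambda)v=s\hat d+O(\varepsilon\vartheta)$, and (8) becomes
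$$k(e)\,\vartheta\sim s.\tag{9}$$

In particular $k/\varepsilon\to\infty$. The spectrum of $C$ has width $O(\varepsilon)$, whereas $|(\Lambda-C)v|=\sigma k|g|$. Hence $\Lambda$ lies outside the convex hull of that spectrum. Since $v\cdot(\Lambda-C)v=\sigma k\,g\cdot v>0$, we get $\Lambda>\lambda_{\max}(C)$. By Theorem 1 and Lemma 8, the iterates converge to this unique solution.

Combining (6) and (9) gives
$$(\pi e)^2\sim(\pi e_B)^2+\frac{s^2}{\kappa^2e^{2m}}.$$

- For $m=0$, the last term is $O(\varepsilon^2)=o(e_B^2)$.
- For $m=1$, solving the quadratic gives $e^2/e_B^2\sim\frac12+\frac12\sqrt{1+4s^2/(\pi^2\kappa^2e_B^4)}$, which is the stated formula.
- For $m\ge2$, the relation forces $e\ge K^{-1}\varepsilon^{1/(m+1)}\gg e_B$. Hence $e^{m+1}\sim s/(\pi\kappa)\sim\bar e_m^{\,m+1}$. ∎

## Appendix C: Arbitrary Learning-Rate Schedules

We prove Theorem 3. Write $\theta=\theta_m$ and $\vartheta_*=\pi\bar e_m$. In this appendix $o_{\mathbb P}(1)$ denotes errors that vanish as $D\to\infty$ at fixed $\alpha,\bar\gamma,\bar\xi$, uniformly over the time horizon.

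### C.1 Thermodynamic limit

For $f\in\{\hat g,\hat d\}$, expanding the normalization gives
$$f\cdot(v_{\mu+1}-v_\mu)=\frac{\gamma_\mu}Df\cdot\Pi_{v_\mu}\zeta_\mu-\frac{\gamma_\mu^2|\zeta_\mu|^2}{2D^2}\,f\cdot v_\mu+\mathrm{rem}_\mu .$$
Here $\mathbb E|\mathrm{rem}_\mu|=O(D^{-3/2})$, and both displayed terms have second moment $O(D^{-2})$, with constants depending on $\bar\gamma$. By Doob's inequality, $f\cdot v_\mu$ stays within $o_{\mathbb P}(1)$ of its initial value plus the accumulated conditional means of those two terms.

We interpolate these compensated paths linearly in $\xi=\mu/D$, and continue to call them $a$ and $b$. They are Lipschitz and satisfy
$$d(f\cdot v)=\big[f\cdot\tilde F-(f\cdot v)(v\cdot\tilde F)\big]dt-\varsigma\,(f\cdot v)\,d\xi.\tag{10}$$
The right side is evaluated at the current iterate, and
$$\tilde F=(C-\bar\lambda)v+\ell\hat g,\qquad\ell=\sigma k|g|,\qquad dt=\frac{\gamma H}{\sigma\sqrt{2\pi}}\,d\xi .$$
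The coefficient $\varsigma=\gamma^2\mathbb E|\zeta|^2/(2D)$ lies in $[0,\gamma^2]$ by (7). Directly from the definitions,
$$\hat g\cdot\tilde F=sb+\ell,\qquad\hat d\cdot\tilde F=sa+O(\varepsilon\sin\vartheta),\qquad v\cdot\tilde F=2sab+\ell a+O(\varepsilon\sin^2\vartheta).\tag{11}$$

Initially $a$ and $b$ are $o_{\mathbb P}(1)$. Gronwall's inequality applied to (10) yields the following invariance principle.

> If $f$ is a fixed combination of $\hat g$ and $\hat d$, and $f\cdot\tilde F\ge0$ up to some time, then $f\cdot v\ge-o_{\mathbb P}(1)$ up to that time.

Apply this to $f=\hat d+K_1\varepsilon\hat g$. For $\vartheta$ below a small constant, (11) gives $f\cdot\tilde F\ge s/2-K_1\varepsilon s\ge0$. For larger $\vartheta$, $\ell$ is bounded below, so $f\cdot\tilde F\ge0$ once the constant $K_1$ is large. Therefore, at all times,
$$b\ge-K_1\varepsilon-o_{\mathbb P}(1).\tag{12}$$

### C.2 Reduction to a planar system

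For $a>0$ set
$$p=\frac b{a\vartheta_*},\qquad q^2=\frac{a^{-2}-1}{\vartheta_*^2},\qquad d\tau=\frac{s\,dt}{\vartheta_*}.$$
Fix a large constant $q_0$ and consider the region $\theta/2\le q\le2q_0$. There $|p|\le q+o(1)$. Because $m\ge2$, we have $e_B=o(\vartheta_*)$, so (6) gives $\pi e\sim\vartheta$ and $\ell\sim(s/\vartheta_*)q^m$.

The term $\varsigma$ cancels from the derivative of $b/a$. Equations (10) and (11) therefore give
$$dp=(1-q^mp+o(1))\,d\tau,\qquad d(q^2)=(2p-2q^{m+2}+o(1))\,d\tau+\frac{2\varsigma\,d\xi}{a^2\vartheta_*^2}.\tag{13}$$
Replacing iterates by compensated paths costs $o_{\mathbb P}(1)\,d\tau$, since $H$ is bounded below in this region and $\varsigma\le\bar\gamma\gamma$. The schedule now enters only through the clock and the last term of (13), which is nonnegative. By (12), $p\ge-o(1)$.

### C.3 Lower bound

Suppose $q$ reaches $q_1=(1-\beta/2)\theta$. Consider the path from its last preceding visit to $q_0$ until its first visit to $q_1$. Restart $\tau$ at the beginning of this segment and put
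$$J=\exp\int q^m\,d\tau,\qquad Z=\int J\,d\tau,\qquad W=Jq .$$
A subscript $1$ denotes a value at the end of the segment.

The first equation of (13) gives $d(Jp)=(1+o(1))\,dZ$, so $Jp\ge Z-o(1)(1+Z)$. Since $1\le J\le2W/\theta$, the second equation gives
$$d(W^2)\ge\big(2Jp-o(1)J\big)\,dZ\ge\big(2Z-o(1)(Z+W)\big)\,dZ .$$
Integrating from any time to the end of the segment,
$$W^2\le W_1^2-Z_1^2+Z^2+o(1)(Z_1^2+W_{\max}^2).$$
Evaluating this at the start, and at the maximum of $W$, shows that $Z_1,W_{\max}\le2W_1$. Hence there is $\bar W=(1+o(1))W_1$ such that throughout the segment
$$W^2\le\bar W^2-Z_1^2+Z^2 .$$
At the start this reads $\bar W^2\ge Z_1^2+q_0^2$.

Now $d(J^{m+1})=(m+1)W^m\,dZ$. Using (3) with $x=Z_1/\bar W$,
$$J_1^{m+1}\le1+(m+1)\int_0^{Z_1}(\bar W^2-Z_1^2+Z^2)^{m/2}\,dZ\le1+(\bar W/\theta)^{m+1}.$$
Dividing by $W_1^{m+1}$ gives
$$q_1^{-(m+1)}\le(1+o(1))\big(q_0^{-(m+1)}+\theta^{-(m+1)}\big).$$
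This is false when $q_0$, and then $\alpha$, are large enough in terms of $\beta$. So $q$ never reaches $q_1$, and (6) proves Part 1.

### C.4 Attainment

Take $\gamma=\alpha^{-2}$. Since $s\vartheta_*\ge K^{-1}\alpha^{-4/3}$, we have $\gamma=o(s\vartheta_*)$. The last term of (13) is then $o(1)\,d\tau$.

Until $q$ first reaches $q_0$, and while $a\ge-1/2$, we have $\ell\ge K^{-1}\vartheta^m$ and
$$da=\big(\ell\sin^2\vartheta+O(\varepsilon\sin\vartheta)+O(\gamma)\big)\,dt .$$
For large $q_0$ the first term dominates. So $a$ increases from its initial value at a rate bounded below independently of $D$, and $q$ reaches $q_0$ within a time $\xi$ independent of $D$.

During this phase $\ell\ge K^{-1}q_0^m\varepsilon/\vartheta_*$. The invariance principle therefore applies to $f=K_2\vartheta_*q_0^{-m}\hat g-\hat d$, with $K_2$ independent of $q_0$. Together with (12), it shows that the value $p_0$ of $p$ on arrival satisfies $|p_0|\le1$ for large $q_0$.

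The path then remains in the region of Section C.2. Part 1 prevents it from leaving below, and the drift of $q^2$ is negative for $q>2$. On bounded $\tau$-intervals it follows the error-free version of (13), by Gronwall's inequality. That system has the solution
$$Jp=p_0+Z,\qquad W^2=q_0^2-p_0^2+(p_0+Z)^2,\qquad J^{m+1}=1+(m+1)\int_0^ZW^m\,dZ .$$

Let $x_m\in(0,1)$ attain the maximum in (3). The ratio $(p_0+Z)/W$ reaches $x_m$ at a time $\tau\le Z\le Kq_0$. At that time,
$$q^{-(m+1)}=\frac{J^{m+1}}{W^{m+1}}\ge(m+1)\int_{p_0/W}^{x_m}(1-x_m^2+z^2)^{m/2}\,dz\ge\theta^{-(m+1)}-\frac K{q_0}.$$
Taking $q_0$ large and using (6) proves Part 2. ∎

## Appendix D: Long Episodes

### D.1 Proof of Theorem 4(1)

By Theorem 1 and Lemma 8, it suffices to consider an arbitrary solution of (2) with $a\ge-1/2$.

*The case $\omega=0$.* Suppose $B$ stays away from one along a subsequence. By (B3) and monotonicity, $e\ge\delta-K/\sqrt T$, and hence $k\ge K^{-1}/\sqrt T$. Also $\sin\vartheta$ is bounded below. Then (8) gives $1/\sqrt T=O(1/\alpha)$, a contradiction.

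*The case $\omega>0$.* By (8) and (B1), $e\le\delta+o(1)$. So $a$ is bounded below by a positive constant. Put $\Lambda=1-\varepsilon z$ and $\tilde k=\sigma k|g|/\varepsilon$. Equation (2) becomes
$$(X-z)v=\tilde k\,\hat g.\tag{14}$$
Lemma 7(ii) bounds $\tilde k$ below. Since $T\ge K^{-1}\alpha^2$, (B2) now forces $e\to\delta$. Then (8) bounds $\tilde k$ above, and (14) bounds $z$. Pass to a subsequence with $\tilde k\to k_*>0$ and $z\to z_*$.

We first locate $z_*$. For $\mathcal I=[z_*-t,z_*+t]$, equation (14) gives $\tilde k\,|1_{\mathcal I}(X)\hat g|\le t+o(1)$. Hence $k_*^2\,\nu(\mathcal I)\le t^2$. If $z_*\in[x_-,x_+]$, the density of $\nu$ gives $\nu(\mathcal I)\ge K^{-1}t^{3/2}$ for small $t$, which is impossible. So $X-z$ is eventually definite. Since $v\cdot(X-z)v=\tilde ka>0$, we have $z_*<x_-$.

Now $v=\tilde k(X-z)^{-1}\hat g$, and Lemma 6 gives
$$k_*^2\,G'(z_*)=1,\qquad k_*\,G(z_*)=\cos\pi\delta .$$
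Differentiating (5),
$$\cos^2\pi\delta=\frac{G^2}{G'}=1-\frac{\rho(1-\rho)G^2}{(1+\rho G)^2}.$$
Since $G(z_*)>0$, this determines $G(z_*)$, and
$$k_*=\cos(\pi\delta)\left(\frac{\sqrt{\rho(1-\rho)}}{\sin\pi\delta}-\rho\right).$$
The value does not depend on the subsequence, so $\sqrt T\,k(e)\to\omega\Delta k_*/(1-\Delta)$.

The function $\varphi/\bar\Phi$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. By (B3) and the monotonicity of $k$, the quantity $(e-\delta)\sqrt{T/(\delta(1-\delta))}$ tends to the solution of (4), or to $+\infty$ if $\omega=\infty$. The limit of $B$ follows from (B3). ∎

### D.2 Proof of Theorem 4(2)

Let $V(v)=v^\top Xv\in[0,K]$, extended homogeneously with degree zero. Its spherical gradient is $2(X-V)v$. Because $\|X\|\le K$, its second-order Taylor remainder is at most $K$ times the squared step, for steps of any size. Also
$$\big((X-V)v\big)\cdot Cv=-\varepsilon\,|(X-V)v|^2 .$$
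Using (1) and (7),
$$\mathbb E[V_{\mu+1}-V_\mu\mid v_\mu]\le\frac\gamma D\Big(-K^{-1}\varepsilon H\,|(X-V)v|^2+Kh\Big)+\frac{K\gamma^2}{D^2}\Big(\frac DT+1\Big).$$

If $e\le(\delta+1/2)/2$, Lemma 7(ii) bounds $|(X-V)v|$ below, and $H\ge B$. For larger $e$, (B1) gives $B\le K/\sqrt T$. In both cases,
$$H\,|(X-V)v|^2\ge K^{-1}B-K/\sqrt T .$$
Insert this and (B4), take expectations, and sum over $\mu<M$. Since $V\in[0,K]$,
$$\frac{\varepsilon\gamma}{D}\sum_{\mu<M}\mathbb E\,B\le K\left(1+\frac{M\gamma}{D\sqrt T}+\frac{M\gamma^2}{DT}+\frac{M\gamma^2}{D^2}\right).$$
Dividing by $\varepsilon\gamma M/D$ gives the claim. ∎

## Appendix E: Centred Rewards

We prove Proposition 5. Subtracting $B\,\mathbb E[y\tilde x]=2BCv/(\sigma\sqrt{2\pi})$ from (1) replaces $H$ by $H-2B$. Conditioning on one decision gives $B=(H-h)/2+(1-e)h$, so $H-2B=-(1-2e)h$. This is the formula for $F^{\rm c}$.

Since $|\hat g\cdot\Pi_vCv|\le K\varepsilon\sin\vartheta$, the flow satisfies
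$$\dot a\ge\frac h{\sqrt{2\pi}}\big(|g|\sin^2\vartheta-K\varepsilon\sin\vartheta\big).$$
The factor $h$ is bounded below on $[e_B,1-e_B]$. A trajectory starting with $a\ge0$ therefore enters the set $\{\vartheta\le3K\varepsilon\}$ in finite time and remains there. On that set, (6) gives $\tan^2\pi e=\tan^2\pi e_B+O(\varepsilon^2)$. As $e_B^2\asymp\varepsilon$, we conclude that $e=e_B(1+O(1/\alpha))$. ∎
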